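# Dynamical Correlation of Gaussian Curves From a Fixed Number of Visits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamical correlation is the expected cosine of the angle between two centered random curves. The theory for its usual estimator requires the number of visits per subject to grow with the number $n$ of subjects. We determine what can be achieved with a fixed number $N\ge2$ of visits. Visit times are independent and uniform, and measurement errors are normal. The curves are Gaussian and mean square Hölder of order $\beta\le1$, with an unknown Lipschitz mean and at least $40N$ eigenvalues bounded away from zero. If the error variance is known, the minimax error has order $\max\{n^{-1/2},n^{-2N\beta/(1+4\beta)}\}$, up to a power of $\log n$ when the second term is the larger. Root-$n$ estimation is then possible if and only if $N\ge1+1/(4\beta)$. If the error variance is unknown, the minimax error has exact order $n^{-2\beta/(1+4\beta)}$ for every fixed $N\ge2$. The main lower bound uses weak chains of correlation at many time scales, combined by sparse grid weights so that they almost cancel in the data but not in the target.

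KEY WORDS: Functional data; Gaussian process; Measurement error; Minimax lower bound; Smolyak formula; Sparse design.

## 1. INTRODUCTION

Many longitudinal studies record several responses on each subject, but only at a handful of visits. A natural summary of how two responses move together is the dynamical correlation of Dubin and Müller (2005). Their estimator smooths and standardizes the curves of each subject and averages the resulting inner products. Their root-$n$ limit theorem requires the number $N$ of visits to grow faster than $n^{5/4}$, and they advise against the method when only three or four visits are available.

For other targets, sparse designs are handled by pooling subjects (Yao, Müller, and Wang, 2005). Rates for mean and covariance functions are well understood (Cai and Yuan, 2011; Zhang and Wang, 2016), and for fixed $N$ their exponents do not involve $N$. Zhou, Lin, and Wang (2018) studied local and global temporal correlations for longitudinal data. The work closest to ours concerns eigenvalues. Hall, Müller, and Wang (2006) showed that these can be estimated at the root-$n$ rate from sparse observations of smooth curves, and Chang and Hu (2026) obtain that rate from two visits when their smoothness index is at least $1/4$. The value $1/4$ is also the classical threshold for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995).

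This article asks how far the requirement on $N$ can be lowered. With $N$ fixed, dynamical correlation is not identified unless the distribution of the curves is restricted (Section 4.2), so we consider Gaussian curves. With known error variance and a nondegeneracy condition, two visits give the root-$n$ rate exactly when the smoothness is at least $1/4$. Further visits break this barrier: the threshold is $1/8$ for three visits, $1/12$ for four, and $1/\{4(N-1)\}$ in general. Below the threshold, $N$ enters the exponent of the optimal rate. We know of no earlier result of this form for a functional of a covariance operator.

Section 2 describes the model. Section 3 states the lower bound and the matching upper bound. Section 4 treats unknown error variance and the role of the assumptions, and Section 5 contains concluding remarks. Proofs are in the Appendix.

## 2. DYNAMICAL CORRELATION FOR GAUSSIAN CURVES

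Each subject has a pair of curves $f=\mu+X$ on $[0,1]$, where $\mu$ is the mean and $X=(X_1,X_2)^T$ is a centered Gaussian process. Let $C$ denote both the covariance kernel of $X$ and the associated operator on $L^2([0,1],\mathbb R^2)$. Write $\Pi x=x-\int x$. With uniform weight function, the dynamical correlation is

$$\rho=\rho(C)=E\,\frac{\langle\Pi X_1,\Pi X_2\rangle}{\|\Pi X_1\|\,\|\Pi X_2\|}.$$

For independent copies $f_i$ of $f$, we observe the times $T_{ij}$ and the vectors

$$Y_{ij}=f_i(T_{ij})+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N.$$

The $T_{ij}$ are uniform on $[0,1]$, and the $e_{ij}$ are $\mathcal N(0,\sigma^2I_2)$ with $\sigma>0$. All curves, times and errors are independent.

Fix $N\ge2$, $0<\beta\le1$, $L>0$, an integer $q\ge40N$, and $\kappa>0$. We assume the following.

(C1) $|\mu(t)|\le L$ and $|\mu(s)-\mu(t)|\le L|s-t|$.

(C2) $E|X(t)|^2\le L$ and $E|X(s)-X(t)|^2\le L|s-t|^{2\beta}$.

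(C3) For $k=1,2$, the covariance operator of $\Pi X_k$ has at least $q$ eigenvalues not smaller than $\kappa$.

Any pair of infinite-dimensional processes satisfies (C3) for some $\kappa$. Throughout, $\kappa\le\kappa_0(N,q,L)$, where the constant $\kappa_0>0$ of Appendix A.1 ensures that (C2) and (C3) leave room for perturbations.

For known $\sigma$, the minimax error is

$$\mathcal R_n=\inf_{\hat\rho}\ \sup\ \{E(\hat\rho-\rho)^2\}^{1/2},$$

where the supremum is over all Gaussian laws satisfying (C1)–(C3). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$, with constants depending only on the fixed parameters.

## 3. ESTIMATION FROM A FIXED NUMBER OF VISITS

Define

$$r_n=\max\{n^{-1/2},\ n^{-2N\beta/(1+4\beta)}\},\qquad \beta_N=\frac1{4(N-1)}.$$

The second term of $r_n$ is the larger exactly when $\beta<\beta_N$. Our main result is a lower bound.

**Theorem 1.** In the model of Section 2 with known $\sigma$, we have $\mathcal R_n\gtrsim n^{-1/2}$. If $\beta<\beta_N$, then for a constant $A=A(N,\beta)$,

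$$\mathcal R_n\gtrsim n^{-2N\beta/(1+4\beta)}(\log n)^{-A}.$$

The exponent cannot be improved.

**Theorem 2.** In the model of Section 2 with known $\sigma$, we have $\mathcal R_n\lesssim r_n$. Consequently, $\mathcal R_n\asymp n^{-1/2}$ if and only if $\beta\ge\beta_N$.

An informal description may help in reading the proofs. Consider a chain of correlations running through $N+1$ disjoint time intervals. On the $N-1$ inner intervals the curve oscillates with unknown signs, at frequencies $K_i$ and amplitudes $K_i^{-\beta}$. Reversing the sign of one link changes $\rho$ by about $(\prod K_i)^{-2\beta}$.

No subject visits all $N+1$ intervals, so the reversal can be detected only by joining subjects whose visits nearly coincide. If each link comes from a different subject, about $n^N/\prod K_i$ complete chains are available. Balancing the effect against the standard error $(\prod K_i/n^N)^{1/2}$ gives $n^{-2N\beta/(1+4\beta)}$.

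For $N\ge3$ this reasoning is incomplete, because one subject can supply several consecutive links, and such shortcuts are much more numerous. We therefore superimpose many chains with different frequencies, weighted by the coefficients of the sparse grid formula of Smolyak (1963). These weights sum to one, which preserves the effect on $\rho$. Their marginal sums vanish except at high total frequency, which removes the advantage of the shortcuts. The proof also uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999), and a locally invisible sign reversal in the spirit of Cai, Fürer, and Immerman (1992).

The estimator for Theorem 2 expands $\rho$ about a pilot covariance, using the standard integral representation for ratios of quadratic forms (e.g., Magnus, 1986). This reduces the problem to traces of operator products. Short products are estimated within subjects and then joined across subjects in cycles. Cycle statistics were used for spectral moments by Kong and Valiant (2017). Truncating higher order terms at several resolutions goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008).

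## 4. UNKNOWN ERROR VARIANCE AND THE ROLE OF THE ASSUMPTIONS

### 4.1 Unknown error variance

Let $\mathcal R_n'$ be the minimax error when the supremum also runs over $\sigma\in[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+<\infty$.

**Theorem 3.** In the model of Section 2, for every fixed $N\ge2$ and $0<\beta\le1$,

$$\mathcal R_n'\asymp n^{-2\beta/(1+4\beta)}.$$

The gain from additional visits thus depends on calibrating the measurements. The proof also shows that the upper bound $r_n$ remains valid if an independent estimate of $\sigma^2$ with root mean squared error $O(n^{-1/2})$ is available, for instance from duplicate assays.

### 4.2 Gaussianity and nondegeneracy

The two examples below use the notation of Appendix A.1.

Without Gaussianity, no fixed $N$ identifies $\rho$. Take $X=(W+V,W)$ with $V=\theta^{1/2}\sum_{i=0}^N\eta_iB_i\chi_i$, where $\theta>0$ is small and the $\eta_i$ are independent random signs. Let $(B_0,\dots,B_N)$ be uniform on the binary vectors with even sum, or on those with odd sum. In both cases any $N$ of the $B_i$ are independent and fair, so the data have the same law. By (A.1), the two values of $\rho$ differ by $2^{-N}E(1-e^{-\theta\Lambda/2})^{N+1}>0$.

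Theorem 2 also fails if (C3) is required only for $q=1$. If $X_k=\kappa^{1/2}Z_k\chi_0$ with standard normal scores of correlation $r$, then $\rho=(2/\pi)\arcsin r$. The two-point bound for $r=1$ and $r=1-n^{-1/2}$ gives an error of at least order $n^{-1/4}$.

## 5. DISCUSSION

For nondegenerate Gaussian curves with known error variance, root-$n$ estimation of dynamical correlation does not require a growing number of visits. The least number that suffices is $1+\lceil1/(4\beta)\rceil$. This complements the theorem of Dubin and Müller, which does not assume Gaussianity and concerns an estimator that also gives correlations for individual subjects.

Our bounds leave a logarithmic gap when $\beta<\beta_N$, and the constant $40N$ has not been optimized. The estimator uses the constants of the class and the known design density. It serves to show that the lower bound is attainable, and we have not studied its limit distribution or numerical performance.

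## APPENDIX

### A.1. Building blocks for the lower bounds

All examples have $\mu=0$. In this Appendix, variables denoted by $Z$, with or without indices, are independent standard normal.

Fix disjoint intervals $I_0,\dots,I_{N+1}\subset[0,1]$. For $0\le i\le N$, fix a Lipschitz function $\chi_i$ supported in $I_i$, with $\int\chi_i=0$ and $\|\chi_i\|=1$. Let $W=\kappa^{1/2}\sum_{r=1}^qZ_rh_r$, where the $h_r$ are orthonormal Lipschitz functions with integral zero, supported in $I_{N+1}$. Choose $\kappa_0$ so that, for $\kappa\le\kappa_0$, the pair $(W,W)$ satisfies (C2) with $L/2$ and $\beta=1$.

Suppose that $V$ is centered, independent of $W$, and zero on $I_{N+1}$. Then $X=(W+V,W)$ satisfies (C3), and

$$\rho=E\Big(1+\frac{\|\Pi V\|^2}{\|W\|^2}\Big)^{-1/2}=E\exp\{-\Lambda\|\Pi V\|^2/2\},\qquad\Lambda=\frac{Z^2}{\|W\|^2}.\tag{A.1}$$

Here $\Lambda$ is independent of $V$, and $E\Lambda^{N+2}<\infty$ because $q>2N+4$.

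We use the two-point bound: if two laws of the data have bounded Kullback–Leibler divergence, the minimax error is at least a constant times the difference between their values of $\rho$ (Tsybakov, 2009, Chapter 2). For centered normal vectors of fixed dimension, with covariance eigenvalues bounded away from zero, the divergence is at most a constant times the squared distance between the covariance matrices.

Finally, let $\psi(x)=\cos(\pi x/2)1_{\{|x|\le1\}}$. With independent random signs $\eta_j$, define the random wave

$$\xi_K(t)=\sum_{j\in\mathbb Z}\eta_j\psi(Kt-j).$$

It satisfies $|\xi_K|\le2$ and $|\xi_K(s)-\xi_K(t)|\lesssim(K|s-t|)^\beta$. Each sign affects only an interval of length $2/K$. The covariance $c_K$ of the wave satisfies

$$c_K(t,t)=1,\qquad c_K(s,t)=0\quad\text{if }|s-t|\ge2/K.\tag{A.2}$$

### A.2. Proof of Theorem 1

For the first assertion, take $V=\theta^{1/2}Z'\chi_0$ in (A.1), so that $\rho=E(1+\theta\Lambda)^{-1/2}$. Apply the two-point bound to $\theta=0$ and $\theta=n^{-1/2}$.

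Now put $d=N-1$ and assume $4\beta d<1$. Set

$$J=\Big\lceil\frac{1-4\beta d}{1+4\beta}\log_2n\Big\rceil,\qquad\delta=(n^d2^J)^{-2\beta},\qquad R=\lceil1/\beta\rceil,\qquad\alpha=(\log n)^{-R-2}.$$

Then $\delta\asymp r_n$, $2^J\asymp n\delta^2$, $R\ge N$ and $\alpha J^d\to0$. We prove that $\mathcal R_n\gtrsim\alpha^{N+1}\delta$.

*Step 1: Two systems of weights.* For $a\in\{0,1,\dots\}^d$ write $|a|=\sum a_i$. Let $w_a$ be the coefficient of $x^{J-|a|}$ in $(1-x)^{d-1}$. The $w_a$ are bounded and vanish unless $J-d<|a|\le J$.

Summing over one coordinate of $a$ divides the generating function by $1-x$. Thus, for $S\subset\{1,\dots,d\}$, the sum of $w_a$ over the coordinates outside $S$ is the coefficient of $x^{J-|a_S|}$ in $(1-x)^{|S|-1}$. In particular,

$$\sum_aw_a=1,\qquad\text{and for }S\ne\emptyset,\quad\sum_{(a_i)_{i\notin S}}w_a=0\ \text{ unless }J-d<|a_S|\le J.\tag{A.3}$$

There are also constants $b_\nu>0$ and $s_\nu\in\{-1,1\}$, $1\le\nu\le2R$, with

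$$\sum_\nu s_\nu b_\nu^k=1_{\{k=N\}},\qquad1\le k\le R.\tag{A.4}$$

Indeed, the first $R$ power sums of $R$ distinct positive numbers have a nonsingular Jacobian. We can therefore increase the $N$th power sum slightly while keeping the others fixed. Give the new numbers the sign $1$ and the old ones the sign $-1$, and rescale all of them by a common factor.

*Step 2: The priors.* Let $K_j=32N^2n2^j$. A *chain* is an index $g=(a,\nu)$ with $w_a\ne0$, and there are $O(J^d)$ chains. For each chain put $\phi_{g,0}=\chi_0$, $\phi_{g,N}=\chi_N$, and

$$\phi_{g,i}=\epsilon_{g,i}\chi_i\xi_{g,i},\qquad1\le i\le d.$$

The $\xi_{g,i}$ are independent waves of frequencies $K_{a_i}$. The amplitudes satisfy $\epsilon_{g,i}\asymp K_{a_i}^{-\beta}$ and are normalized so that

$$\prod_{i=1}^d\epsilon_{g,i}^2=|w_a|\delta.$$

Let $s_{g,i}=1$ for $i<N$, and let $s_{g,N}=\pm s_\nu\operatorname{sign}(w_a)$. The choice of $\pm$, common to all chains, distinguishes the two priors.

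The waves are drawn once. Given the waves, subjects are independent copies of the Gaussian process $X=(W+V,W)$, where

$$V=\alpha^{1/2}\Big\{Z'(\chi_0+\chi_N)+\sum_gb_\nu^{1/2}\sum_{i=1}^NZ_{g,i}(\phi_{g,i-1}+s_{g,i}\phi_{g,i})\Big\}.\tag{A.5}$$

The $\phi_{g,i}$ have uniformly bounded $\beta$-Hölder norms, and $\alpha J^d\to0$. Hence every realization satisfies (C1)–(C3) for large $n$.

*Step 3: The values of $\rho$ are separated.* Write (A.5) as $\sum_\iota Z_\iota v_\iota$. By (A.1), $\rho$ is a function of the Gram matrix $G=(\langle\Pi v_\iota,\Pi v_{\iota'}\rangle)$. Since $E\Lambda<\infty$, this function is Lipschitz for the entrywise $\ell_1$ norm.

Let $\bar G$ be the prior mean of $(\langle v_\iota,v_{\iota'}\rangle)$, and let $\bar\rho_\pm$ be the corresponding value of the function. The integrals $\int v_\iota v_{\iota'}$ and $\int v_\iota$ have prior variance $O(1/n)$, because their integrands are bounded and independent at distances exceeding $2/K_0$. The second integral has mean zero. Under either prior, therefore,

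$$E|\rho-\bar\rho_\pm|\lesssim J^{2d}n^{-1/2}=o(\alpha^{N+1}\delta).\tag{A.6}$$

The matrix $\bar G$ is the Gram matrix obtained by treating $\chi_0$, $\chi_N$ and all the $\chi_i\xi_{g,i}$ as orthonormal vectors. Thus

$$\bar\rho_\pm=E\det(I+\Lambda\bar C_\pm)^{-1/2},$$

where $\bar C_\pm$ is the covariance matrix of the coefficients of (A.5) in these vectors.

The off-diagonal entries of $\bar C_\pm$ form a weighted graph. Its two end vertices $0$ and $N$ are joined by an edge of weight $\alpha$, and by one path for each chain. The product of the weights along path $g$ is $\pm\alpha^N\delta s_\nu b_\nu^Nw_a$. The inner vertices of that path carry a positive semidefinite tridiagonal block $A_g$, which does not depend on $\pm$ and has trace $O(n^{-2\beta})$.

Eliminate the inner vertices from $I+\lambda\bar C_\pm$. The resulting $2\times2$ Schur complement has diagonal entries that do not depend on $\pm$. By the cofactor formula for the corner entry of a tridiagonal inverse, its off-diagonal entry is

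$$\lambda\{\alpha\pm(-\lambda)^d\alpha^N\delta\,\tau(\lambda)\},\qquad\tau(\lambda)=\sum_g\frac{s_\nu b_\nu^Nw_a}{\det(I+\lambda A_g)}.$$

Since $0\le1-\det(I+\lambda A_g)^{-1}\le\lambda\operatorname{tr}A_g$, equations (A.3) and (A.4) give $|\tau(\lambda)-1|\lesssim\lambda J^dn^{-2\beta}$.

The Schur complements and the blocks $I+\lambda A_g$ all have determinant at least one. The mean value theorem now gives

$$\det(I+\lambda\bar C_+)^{-1/2}-\det(I+\lambda\bar C_-)^{-1/2}=4(-1)^d\alpha^{N+1}\delta\,\lambda^{N+1}\tau(\lambda)\omega(\lambda),$$

with $0<\omega\le1/2$. Moreover $\omega\gtrsim1$ on $[0,1]$, because $\operatorname{tr}\bar C_\pm$ is bounded. Taking expectations and using $E\Lambda^{N+2}<\infty$, we obtain

$$|\bar\rho_+-\bar\rho_-|\gtrsim\alpha^{N+1}\delta.\tag{A.7}$$

*Step 4: Cumulants under the priors.* The covariance kernel $C_V$ of $V$ is a fixed kernel plus $\alpha\sum_gb_\nu\Gamma_g$, where the kernels

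$$\Gamma_g=\sum_{i=1}^N(\phi_{g,i-1}+s_{g,i}\phi_{g,i})^{\otimes2}$$

are independent under each prior. Joint cumulants of values of $C_V$ therefore add over chains.

Say that a value has *type $i$* if one argument lies in $I_{i-1}$ and the other in $I_i$. Switching priors reverses the signs of the type $N$ values of $\Gamma_g$ and changes nothing else. Replacing $\xi_{g,i}$ by $-\xi_{g,i}$ preserves the prior and reverses exactly the values of types $i$ and $i+1$. Hence a joint cumulant of $k$ values can differ between the priors only if every type occurs an odd number of times.

The difference also contains the factor $\sum_\nu s_\nu b_\nu^k$. For $k\le R$, (A.4) leaves only the case $k=N$, with one value of each type.

Let these values be $C_V(t'_{i-1},t_i)$, $1\le i\le N$, where $t_i,t_i'\in I_i$. Within a chain, the product of any nonempty proper subcollection has mean zero, by the same sign symmetry. The joint cumulant is then the mean of the full product. The difference between the priors is therefore a bounded multiple of

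$$\alpha^N\delta\,\Psi,\qquad\Psi=\sum_aw_a\prod_{i=1}^dc_{K_{a_i}}(t_i,t_i'),\qquad|\Psi|\lesssim J^d.\tag{A.8}$$

*Step 5: The design.* Join two subjects if they have visits within $2/K_0$ of each other. Given the design, the data from different connected components are independent under either mixture, since they involve disjoint sets of signs.

Counting spanning trees, the probability that some component has at least $s$ subjects is at most

$$\binom ns s^{s-2}(4N^2/K_0)^{s-1}\le e^2ne^{-s}.$$

With probability tending to one, every component thus has at most $2\log n$ subjects.

Call a component *exposed* if it contains pairs $(t'_{i-1},t_i)$ as in Step 4, each consisting of two visits of one subject, for which $\Psi\ne0$. For such a configuration, let $S$ be the set of $i\in\{1,\dots,d\}$ for which $t_i$ and $t_i'$ are different visits. If $S$ were empty, one subject would have $N+1$ visits. Hence $S\ne\emptyset$.

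For given $S$, there are $O(n^{|S|+1})$ choices of subject and visit indices. By (A.2), the factors of $\Psi$ with $i\notin S$ equal one. By (A.3), $\Psi\ne0$ then requires some $a_S$ with $J-d<|a_S|\le J$ such that

$$|t_i-t_i'|\le2/K_{a_i}\quad\text{for all }i\in S.$$

These conditions concern $2|S|$ distinct visits, because the intervals $I_i$ are disjoint. The probability that they hold for some such $a_S$ is $O(J^dn^{-|S|}2^{-J})$. Consequently,

$$E(\text{number of exposed components})\lesssim J^dn2^{-J}\lesssim J^d\delta^{-2}.\tag{A.9}$$

*Step 6: The mixtures are close.* Consider a component whose data vector has dimension $p\le4N\log n$. Let $\Sigma$ be its covariance matrix given the waves. Let $\Sigma_*\succeq\sigma^2I$ be the matrix obtained by setting all waves to zero, which is the same for both priors. For large $n$, the entries of $\Sigma-\Sigma_*$ are bounded by $n^{-\beta}$. Put

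$$\Sigma_0=\Sigma_*-pn^{-\beta}I,\qquad\Theta=\Sigma-\Sigma_0,\qquad\tilde\Theta=\Sigma_0^{-1/2}\Theta\Sigma_0^{-1/2}.$$

Then $\Sigma_0\succeq\sigma^2I/2$, $\Theta\succeq0$ and $\operatorname{tr}\Theta\le2p^2n^{-\beta}$. The likelihood ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\Sigma_0)$ is square integrable and is at least $\det(I+\tilde\Theta)^{-1/2}\ge1/2$.

In whitened coordinates $y$, we have $E_\Sigma\exp(x^Ty-|x|^2/2)=\exp(x^T\tilde\Theta x/2)$. The Hermite expansion of the likelihood ratio thus has only even degrees. Its part of degree $2k$ is the image of $\tilde\Theta^{\otimes k}$ under a linear map of squared norm at most $(2k)!/(2^kk!)^2\le1$. The squared Hellinger distance between the two mixtures for this component therefore satisfies

$$H^2\le2\sum_{k\ge1}(2/\sigma^2)^{2k}\,\|E_+\Theta^{\otimes k}-E_-\Theta^{\otimes k}\|^2,$$

where tensors carry the Euclidean norm.

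Moments are polynomials in cumulants. By Step 4, the terms with $k\le R$ vanish unless the component is exposed. If it is exposed, each of the $p^{2k}$ entries of the difference is $O(\alpha^N\delta J^d)$. For $k>R$, the norm of the difference is at most $2(2p^2n^{-\beta})^k$. Thus

$$H^2\lesssim(\log n)^{2R+2d}\alpha^{2N}\delta^2\,1_{\{\text{exposed}\}}+(n^{-\beta}\log^2n)^{2R+2}.$$

Squared Hellinger distance is subadditive over independent components. By (A.9), the expected sum over components of size at most $2\log n$ is

$$O\{(\log n)^{2R+3d}\alpha^{2N}\}+o(1)=o(1).$$

The total variation distance between the two mixtures therefore tends to zero. By (A.6) and (A.7), an estimator with maximal error $o(\alpha^{N+1}\delta)$ along a subsequence would distinguish them with probability tending to one. This is impossible, which proves the theorem. □

### A.3. Estimating traces

In A.3 and A.4 we assume $\beta\le\beta_N$, so that $r_n=n^{-2N\beta/(1+4\beta)}$. This loses nothing, since decreasing $\beta$ to $\beta_N$ enlarges the class.

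Let $P_K$ be the projection onto functions constant on $K$ equal cells. Its kernel $P_K(s,t)$ equals $K$ if $s$ and $t$ share a cell, and zero otherwise. Trace and Hilbert–Schmidt norms are written $\|\cdot\|_1$ and $\|\cdot\|_2$. We divide the subjects into a bounded number of groups, each of size $\asymp n$.

From one group, estimate $\mu(t)$ by averaging $P_K(t,T_{i1})Y_{i1}$ with $K=\lceil n^{1/4}\rceil$, and project the result onto the ball of radius $L$. The error $\zeta=\mu-\hat\mu$ is bounded. Summing fourth moments over cells gives

$$E\|\zeta\|_\infty^4\lesssim K^{-4}+K^3n^{-2}\lesssim n^{-1}.\tag{A.10}$$

Subtract $\hat\mu$ from all other observations.

**Lemma 1.** Fix $s\ge1$. For $a=1,\dots,s$, take independent samples of size $\asymp n$ of triples $(S_a,T_a,U_a)$. Suppose that $(S_a,T_a)$ is uniform on $[0,1]^2$ and that $U_a$ is a $2\times2$ matrix with $E(|U_a|^2\mid S_a,T_a)\lesssim1$. Let $M_a$ be the kernel $E(U_a\mid S_a,T_a)$, and let $H_a$ be known kernels with $|H_a|\lesssim P_{K_a}$ pointwise. Then $\operatorname{tr}(M_1H_1\cdots M_sH_s)$ has an unbiased estimator with variance

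$$\lesssim\frac1n\prod_a\max\Big(1,\frac{K_a}n\Big)+\prod_a\frac{K_a}n.\tag{A.11}$$

*Proof.* Average $h=\operatorname{tr}\prod_aU_aH_a(T_a,S_{a+1})$ over all choices of one triple from each sample, with indices read cyclically. The variance is at most a constant times

$$\sum_{\emptyset\ne F\subset\{1,\dots,s\}}n^{-|F|}Eh_F^2,$$

where $h_F$ is the conditional mean of $h$ given the triples indexed by $F$.

Each time variable occurs in exactly one kernel. Since $\int P_K(s,t)\,dt=1$ and $\iint P_K^2=K$, we get

$$Eh_F^2\lesssim\prod_{a:\ a,a+1\in F}K_a.$$

If $F$ is a proper subset, this product has at most $|F|-1$ factors, which gives the first term of (A.11). The full set gives the second. □

**Lemma 2.** Fix $k$, and let $B$ be a known symmetric $2\times2$ matrix with $|B|\lesssim1$, acting pointwise. Suppose that each of $B_1,\dots,B_k$ is either $B$ or a known integral operator with kernel bounded by a constant. Then $\operatorname{tr}(CB_1\cdots CB_k)$ can be estimated with root mean squared error $\lesssim r_n$.

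*Proof. Step 1: Short products.* Suppose first that $\zeta=0$. Put $Q=\langle X,BX\rangle$ and $C_{[\ell]}=C(BC)^\ell$. For small $\theta$, tilting the Gaussian law by $e^{\theta Q/2}$ gives

$$\log Ee^{\theta Q/2}=\sum_{j\ge1}\frac{\theta^j}{2j}\operatorname{tr}(CB)^j,\qquad\frac{E\{X(s)X(t)^Te^{\theta Q/2}\}}{Ee^{\theta Q/2}}=\sum_{\ell\ge0}\theta^\ell C_{[\ell]}(s,t).\tag{A.12}$$

For the visits $v=1,\dots,N$ of one subject, let $Q_v=Y_v^TBY_v-\sigma^2\operatorname{tr}B$. Given the curves, these variables are independent with mean $Q$. Thus $Q_1\cdots Q_j$ is unbiased for $EQ^j$ when $j\le N$. Averaging, and truncating at known bounds, estimates any fixed polynomial in these moments at rate $n^{-1/2}$. By (A.12), this proves the lemma when all $B_i=B$ and $k\le N$.

For $0\le j\le N-2$, we also have

$$E(Y_1Y_2^TQ_3\cdots Q_{j+2}\mid T_1=s,T_2=t)=E\{X(s)X(t)^TQ^j\}.\tag{A.13}$$

By (A.12), $C_{[\ell]}$ is a linear combination of the kernels (A.13) with $j\le\ell$. Its coefficients are polynomials in $EQ,\dots,EQ^\ell$. Lemma 1 therefore estimates

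$$\operatorname{tr}(C_{[\ell_1]}H_1\cdots C_{[\ell_s]}H_s),\qquad\ell_a\le N-2,\tag{A.14}$$

with mean squared error at most a constant times the sum of $n^{-1}$ and (A.11).

For general $\zeta$, condition on $\hat\mu$, so that $X$ is replaced by $X+\zeta$. The variance bounds are unchanged. The moments $EQ^j$ and the kernels (A.13) are polynomials in $\zeta$, and they are even because $X$ is symmetric. They therefore change by $O(\|\zeta\|_\infty^2)$, uniformly in $s$ and $t$. So do the traces in Lemma 1, since $\iint|H_a|\lesssim1$. By (A.10), this adds $O(1/n)$ to the mean squared error.

*Step 2: Reduction to short products.* Call position $i$ *local* if $B_i=B$. If all positions are local, we may now assume $k\ge N+1$. Since $B$ commutes with $P_K$, condition (C2) gives

$$\|C^{1/2}B(I-P_K)C^{1/2}\|_1\lesssim E\|X-P_KX\|^2\lesssim K^{-2\beta}.\tag{A.15}$$

Fix an integer $m$ with $N-k/m\ge N/(1+4\beta)$. Put $n_j=\lceil n^{j/m}\rceil$ and

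$$D_0=P_1,\qquad D_j=P_{n_j}-P_{n_{j-1}}\ \ (1\le j\le m),\qquad D_\infty=I-P_n.$$

At every local position, write $B=\sum_jBD_j$ and expand. This produces a bounded number of terms.

Consider a term with levels $j_i$, of which $h$ are infinite. Its trace is bounded by the product of the trace norms of its $k$ factors $C^{1/2}(\cdot)C^{1/2}$, each of which is $O(1)$. By (A.15), the term is

$$\lesssim n^{-2\beta h}\prod_{j_i<\infty}n^{-2\beta(j_i-1)/m}.$$

Make the following changes, each of which costs $O(r_n)$.

1. Discard the terms with $h\ge N$.
2. If all positions are local, also discard the terms with $\sum_{j_i<\infty}j_i>m(k-h-1)$. These are $O(n^{-2\beta(k-1-k/m)})$, which is $O(r_n)$ by the choice of $m$.
3. In each remaining term with $h=N-1$, replace one $D_\infty$ by $P_{K_*}-P_n$, where $K_*=\lceil n^2r_n^2\rceil\ge n$. The error is $\lesssim(K_*n^{N-2})^{-2\beta}\le r_n$.

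Now expand all differences of projections. Each resulting term has at most $N-2$ positions occupied by $B$ alone, so it has the form (A.14). All its resolutions $K_a$ are at most $n$, except possibly one equal to $K_*$. The first term of (A.11) is thus at most $K_*/n^2$.

The second term of (A.11) is also $O(K_*/n^2)$. If some position is not local, it has $K_a=1$ and supplies the factor $1/n$. Otherwise, by the second rule, the positions of finite level supply $\prod(n_{j_i}/n)\lesssim1/n$. Since $K_*/n^2\lesssim r_n^2$, the lemma follows. □

### A.4. Proof of Theorem 2

*Step 1: A pilot.* From a separate group, form $\tilde C$ by averaging the kernels

$$P_K(s,T_{i1})\,Y_{i1}Y_{i2}^T\,P_K(T_{i2},t),\qquad K\asymp n^{1/(3+2\beta)}.$$

Given $\hat\mu$, its mean is $P_K(C+\zeta\otimes\zeta)P_K$. Each summand has Hilbert–Schmidt norm $K|Y_{i1}||Y_{i2}|$, and all summands act on one space of dimension $2K$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the trace norm of the stochastic error is $O(K^{3/2}n^{-1/2})$ in every $L^p$. Also,

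$$\|C-P_KCP_K\|_1\le2\|C^{1/2}\|_2\,\|(I-P_K)C^{1/2}\|_2\lesssim K^{-\beta}.$$

From a countable dense set of covariances satisfying (C2) and (C3), choose $C_0$ to minimize $\|C_0-\tilde C\|_1$ to within $1/n$. Put $\Delta=C-C_0$ and, in this section, $R=6N$. Since $R\beta/(3+2\beta)\ge2N\beta/(1+4\beta)$, the preceding bounds and (A.10) give

$$E\|\Delta\|_1^{2R}\lesssim r_n^2.\tag{A.16}$$

*Step 2: Expansion.* Let $C_t=C_0+t\Delta$ for $0\le t\le1$. For $u,v>0$ and small $z$, define

$$D=\begin{pmatrix}u&z\\z&v\end{pmatrix}\Pi,\qquad F_t=\det(I+DC_t)^{-1/2},\qquad A_t=(I+DC_t)^{-1}D.$$

Thus $F_t$ is the mean of $\exp(-\langle X,DX\rangle/2)$ under covariance $C_t$. Primes denote derivatives in $z$, and all expressions are evaluated at $z=0$. The identity $x^{-1/2}=\int_0^\infty(2\pi u)^{-1/2}e^{-ux/2}\,du$ and Fubini's theorem give

$$\rho(C)=-\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty F_1'\,\frac{du\,dv}{\sqrt{uv}}.\tag{A.17}$$

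We have $\partial_t\log F_t=-\operatorname{tr}(A_t\Delta)/2$ and $\partial_tA_t=-A_t\Delta A_t$. By induction,

$$\partial_t^kF_t=F_t\,p_k(\tau_1,\dots,\tau_k),\qquad\tau_j=\operatorname{tr}(A_t\Delta)^j.\tag{A.18}$$

Here $p_k$ is a fixed polynomial, homogeneous of degree $k$ when $\tau_j$ is given degree $j$. Differentiation in $z$ gives

$$A_t'=(I-A_tC_t)D'(I-C_tA_t),\qquad(\log F_t)'=-\tfrac12\operatorname{tr}\{D'(C_t-C_tA_tC_t)\}.$$

Put $y=1+u+v$. Since $0\preceq A_t\preceq D$ and $0\preceq C_t-C_tA_tC_t\preceq C_t$, we obtain $\|A_t\|\le y$, $\|A_t'\|\lesssim y^2$ and $|F_t'|\lesssim F_t$. Furthermore, $C_t$ dominates $C/2$ or $C_0/2$, so (C3) implies

$$F_t\le\{1+\kappa\max(u,v)/2\}^{-q/2}\lesssim y^{-q/2}.$$

It follows that $|\partial_t^RF_t'|\lesssim y^{R+1-q/2}\|\Delta\|_1^R$.

The integral $\iint y^{-b}(uv)^{-1/2}\,du\,dv$ is finite for $b>1$. In (A.17), replace $F_1'$ by its Taylor polynomial in $t$ of degree $R-1$ about $t=0$. By (A.16), the resulting root mean squared error is $O(r_n)$.

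*Step 3: Estimating the expansion.* Condition on the pilot. By (A.18), the only unknown quantities in the Taylor polynomial are $\tau_j$ and $\tau_j'$ at $t=0$, for $j<R$.

Consider operators $B+H$, where $B$ is a constant matrix and $H$ has a bounded kernel. They form a normed algebra under $|B|+\sup|H|$. The identity

$$A_0=D-DC_0D+DC_0A_0C_0D$$

shows that $A_0$ belongs to this algebra and has norm $O(y^3)$, because the kernel of $C_0A_0C_0$ is $O(\|A_0\|)$ by the Cauchy–Schwarz inequality. The formula for $A_0'$ then shows that it has norm $O(y^6)$. The matrix parts of both operators are symmetric.

The polynomial

$$x\mapsto\operatorname{tr}\{(y^{-3}A_0+xy^{-6}A_0')(C-C_0)\}^j$$

has constant coefficient $y^{-3j}\tau_j$ and linear coefficient $y^{-3j-3}\tau_j'$. These are fixed linear combinations of its values at $x=0,\dots,j$. Expand each value. Between successive factors $C$ stands either the matrix part alone or an operator with bounded kernel, and terms without $C$ are known.

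Lemma 2 thus estimates $\tau_j$ and $\tau_j'$ with errors $O(y^{3j}r_n)$ and $O(y^{3j+3}r_n)$. Truncate the estimates at known bounds for the true values, of orders $y^{3j}$ and $y^{3j+3}$. Substitute them into the Taylor polynomial and integrate as in (A.17) to define $\hat\rho$.

The estimated integrand is continuous in $(u,v)$ and has root mean squared error $O(y^{3R-q/2}r_n)$. Since $q/2-3R\ge2N>1$, Minkowski's inequality gives $\{E(\hat\rho-\rho)^2\}^{1/2}\lesssim r_n$. The last assertion of the theorem follows from Theorem 1. □

### A.5. Proof of Theorem 3

Let $K\asymp n^{1/(1+4\beta)}$.

*Upper bound.* From a separate group, estimate $\sigma^2$ by averaging $|Y_{i1}-Y_{i2}|^2P_K(T_{i1},T_{i2})/4$, using the original observations. The bias is $O(K^{-2\beta})$ and the variance is $O(K/n)$. Truncate the estimate to $[\sigma_-^2,\sigma_+^2]$.

The estimator of Theorem 2 uses $\sigma^2$ only in the variables $Q_v$. Substituting $\hat\sigma^2$ changes the moments and kernels in Step 1 of Lemma 2 by $O(|\hat\sigma^2-\sigma^2|)$. Just as for $\zeta$, this adds a term of the same order to the error. Hence

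$$\mathcal R_n'\lesssim r_n+K^{-2\beta}+(K/n)^{1/2}\lesssim n^{-2\beta/(1+4\beta)}.$$

*Lower bound.* Under the first hypothesis, take $X=(W,W)$ and $\sigma^2=\sigma_+^2$, so that $\rho=1$. Under the second, take

$$X_k=W+\epsilon V_k,\qquad\sigma^2=\sigma_+^2-\epsilon^2,\qquad\epsilon=cK^{-\beta}.$$

Here $V_1$ and $V_2$ are independent versions of $\xi_K$ with standard normal coefficients in place of signs, drawn anew for each subject. For small $c$, both laws belong to the class.

By (A.2), the conditional covariance matrices of a subject's data agree unless two of its visits lie within $2/K$ of each other. This event has probability $O(1/K)$, and on it the matrices differ by $O(\epsilon^2)$. The total divergence is therefore $O(n\epsilon^4/K)=O(1)$.

Let $\Pi^\perp$ project onto the orthogonal complement of $1,h_1,\dots,h_q$. Under the second hypothesis,

$$2(1-\rho)=E\Big\|\frac{\Pi X_1}{\|\Pi X_1\|}-\frac{\Pi X_2}{\|\Pi X_2\|}\Big\|^2\ge\epsilon^2E\Big\|\frac{\Pi^\perp V_1}{\|\Pi X_1\|}-\frac{\Pi^\perp V_2}{\|\Pi X_2\|}\Big\|^2\ge\frac{\epsilon^2}2E\frac{\|\Pi^\perp V_1\|^2}{\|\Pi X_1\|^2}.$$

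The last step holds because, given $W$ and $V_1$, the event $\langle\Pi^\perp V_1,\Pi^\perp V_2\rangle\le0$ has probability at least $1/2$.

By (A.2), $\|\Pi^\perp V_1\|^2\to1$ in probability, while $\|\Pi X_1\|$ is bounded in probability. Thus $1-\rho\gtrsim\epsilon^2\asymp n^{-2\beta/(1+4\beta)}$, and the two-point bound completes the proof. □
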